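# A Short Analysis of the Differentially-Private Auction for Crowdsourced Radio Environment Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPS auction of Hu and Zhang buys spectrum measurements under a budget. It selects workers greedily at every possible price and then draws one price with the exponential mechanism. Its main guarantee is that the price is differentially private, bidding is approximately truthful, and the expected map accuracy is within an additive term of that at the best price. This paper gives a short, self-contained proof of that guarantee. Privacy and accuracy both follow from one formula for the reciprocal of a price's probability, and the accuracy loss is at most one third of the original bound. These results hold for every nonnegative objective, provided that the auction is calibrated to a valid sensitivity bound. For monotone submodular objectives, the setting of the original analysis, we obtain the original sensitivity bound from one recurrence that compares two greedy runs directly.**

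## I. Introduction

A radio environment map (REM) records signal strength across a region and lets a database administrator (DBA) decide where licensed spectrum can be shared. The DBA can improve its map by buying measurements from mobile workers in a reverse auction. Such an auction should select informative measurements, discourage false bids, and reveal little about any one bid.

Hu and Zhang [1] proposed the DPS auction for this purpose. Their main result consists of a privacy guarantee, a truthfulness guarantee, and an accuracy guarantee [1, Theorems 3–5], supported by a bound on the sensitivity of greedy selection [1, Theorem 2]. The sensitivity proof introduces two optimal winner sets, compares them, and applies the greedy approximation theorem to each. The accuracy proof introduces four sets of prices, derives a tail estimate, and solves an implicit inequality for a threshold.

In this paper, we prove all of these statements for the same mechanism without those constructions. The only outside tool beyond elementary algebra is Jensen's inequality. Our contributions are as follows.

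- For monotone submodular objectives, we bound the sensitivity by measuring one greedy run against the output of the other. No optimal set or approximation theorem is needed.
- Given any valid sensitivity bound, we read both price privacy and accuracy from a single identity. No tail estimate or entropy calculation is needed.
- Under the same calibration and a fixed tie-breaking order, we prove approximate truthfulness for every true cost. The proof also covers two points left untreated in [1]: a false bid can change the winners, and a cost can lie below the lowest price.

The underlying ideas are classical, and Section VI identifies their sources.

## II. Preliminaries

This section fixes the model, the objective, and the properties to be proved.

### A. System Model

The DBA has a budget $B>0$ and a finite set $P$ of positive prices, chosen independently of the bids. The smallest and largest prices are $p_{\min}$ and $p_{\max}$, and $\Delta_P=p_{\max}-p_{\min}$.

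Each worker $i\in\mathcal N=\{1,\dots,n\}$ has a fixed location and a private cost $v_i$, and submits a bid $b_i$. A winner who is paid $p$ has utility $p-v_i$, and a loser has utility zero. Two bid profiles $b,b'$ are *neighbors* if they differ in at most one bid. Throughout, a prime marks a quantity computed from $b'$.

### B. The Objective Function

The objective is a function $f:2^{\mathcal N}\to[0,\infty)$ with $f(\emptyset)=0$ that does not depend on the bids. In [1], $f(\mathcal W)$ is the average reduction in Kriging variance due to the measurements of $\mathcal W$. Write

$$f(i\mid S)=f(S\cup\{i\})-f(S),\qquad \varphi=\max_{i\in\mathcal N}f(\{i\}).$$

The function $f$ is *monotone submodular* if $f(i\mid S)\ge f(i\mid T)\ge0$ whenever $S\subseteq T$ and $i\notin T$. In that case every marginal gain lies in $[0,\varphi]$. Moreover, for any sets $S$ and $T$, adding the members of $T$ to $S$ one at a time gives

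$$f(T)\le f(S\cup T)\le f(S)+\sum_{i\in T}f(i\mid S).\tag{1}$$

The analysis in [1] takes $f$ to be monotone submodular. We use this assumption only in Theorem 1, and Section V shows that it cannot be dropped there.

### C. Design Objectives

Let $\pi(p)$ be the probability that the auction chooses price $p$ under profile $b$.

**Definition 1.** *The price is $\epsilon$-differentially private if $\pi(R)\le e^{\epsilon}\pi'(R)$ for all neighbors $b,b'$ and all $R\subseteq P$.*

As in the proof of [1, Theorem 3], the protected output is the price. No privacy claim is made for the identities of the winners.

**Definition 2.** *The auction is $\gamma$-truthful if, whatever the other bids, no worker can raise her expected utility by more than $\gamma$ by bidding something other than her cost.*

The auction is *budget feasible* if it never pays more than $B$ in total. It is *individually rational* if a truthful worker never has negative utility.

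## III. The DPS Auction

We first recall the mechanism of [1] and then bound its sensitivity.

### A. Winner Selection

At price $p$, the *candidates* are the workers with $b_i\le p$. Starting from the empty set, the DBA runs $\lfloor B/p\rfloor$ rounds. Each round adds the unselected candidate with the largest marginal gain, or does nothing if no candidate remains. The resulting set is $\mathcal W_p$. Tie-breaking is unspecified in [1], and we break ties by smallest index.

### B. Price Selection

Fix $\epsilon>0$. A number $\Delta_f>0$, independent of the bids, is a *valid sensitivity bound* if

$$|f(\mathcal W_p)-f(\mathcal W'_p)|\le\Delta_f\quad\text{for all }p\in P\text{ and all neighbors }b,b'.\tag{2}$$

Given such a number, the DBA draws $p\in P$ with probability

$$\pi(p)=\frac{e^{s(p)}}{\sum_{r\in P}e^{s(r)}},\qquad\text{where } s(p)=\frac{\epsilon f(\mathcal W_p)}{2\Delta_f},\tag{3}$$

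and pays $p$ to each member of $\mathcal W_p$. The sum runs over all of $P$, so a price with no candidates has score zero.

### C. Global Sensitivity

The next theorem gives the explicit bound of [1, Theorem 2]. The idea is that all but at most one of the winners of either run are available to the other run.

**Theorem 1.** *If $f$ is monotone submodular, then for all $p\in P$ and all neighbors $b,b'$,*

$$|f(\mathcal W_p)-f(\mathcal W'_p)|\le\big(\lfloor B/p_{\min}\rfloor/e+1\big)\varphi.$$

*Proof:* Let $k=\lfloor B/p\rfloor$. We may assume $k\ge1$, since otherwise both sets are empty. Let $S_t$ be the set selected after $t$ rounds under $b$, and put

$$d_t=f(\mathcal W'_p)-\varphi-f(S_t).$$

Apply (1) with $S=S_t$ and $T=\mathcal W'_p$, where $t<k$. The worker whose bid changed contributes at most $\varphi$ to the sum. Every other member of $\mathcal W'_p$ is a candidate under $b$, and so contributes at most the greedy gain $f(S_{t+1})-f(S_t)=d_t-d_{t+1}\ge0$. Hence

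$$d_t\le k(d_t-d_{t+1}),\qquad\text{that is,}\qquad d_{t+1}\le(1-1/k)\,d_t.$$

Since $d_0\le k\varphi$ by (1), we get $d_k\le(1-1/k)^k\,k\varphi\le k\varphi/e$. Thus $f(\mathcal W'_p)-f(\mathcal W_p)\le(k/e+1)\varphi$. Exchanging $b$ and $b'$ and using $k\le\lfloor B/p_{\min}\rfloor$ completes the proof. ■

## IV. Theoretical Analysis

In this section, $f$ need not be monotone or submodular. The number $\Delta_f$ may be any valid sensitivity bound, which covers both the exact global sensitivity and, when it applies, the bound of Theorem 1.

The analysis rests on writing (3) upside down:

$$\frac1{\pi(p)}=\sum_{r\in P}e^{\,s(r)-s(p)}.\tag{4}$$

Comparing this sum term by term gives privacy, and keeping its largest term gives accuracy.

**Theorem 2.** *With a valid sensitivity bound, the price chosen by DPS is $\epsilon$-differentially private.*

*Proof:* By (2), changing one bid moves each score by at most $\epsilon/2$, and hence each exponent in (4) by at most $\epsilon$. Therefore $\pi(p)\le e^{\epsilon}\pi'(p)$. Sum over $p\in R$. ■

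We next turn to incentives.

**Theorem 3.** *With a valid sensitivity bound, DPS is $\epsilon\Delta_P$-truthful.*

*Proof:* Let a worker bid her cost $v$ in $b$ and anything else in $b'$. Let $u(p)\ge0$ and $u'(p)$ be her respective utilities at price $p$. If $u'(p)>0$, she is a candidate at $p$ under both bids, so the two greedy runs coincide. Hence $u'\le u$ at every price. Theorem 2 gives $\pi\ge e^{-\epsilon}\pi'\ge(1-\epsilon)\pi'$, so her gain is

$$\sum_{p}(\pi'u'-\pi u)\le\sum_p(\pi'-\pi)u\le\epsilon\max_p u(p).$$

This is at most $\epsilon\Delta_P$ when $v\ge p_{\min}$, which is the case treated in [1].

Now let $v<p_{\min}$, so that bidding $v$ is equivalent to bidding $p_{\min}$. Let $A$ and $A'$ be the sets of prices at which she wins under $b$ and $b'$. Her gain equals that of a worker with cost $p_{\min}$, plus $(p_{\min}-v)(\pi'(A')-\pi(A))$. It thus suffices to show $\pi'(A')\le\pi(A)$.

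The two runs agree on $A'$, where they have the same candidates, so $A'\subseteq A$. They also agree on $P\setminus A$, since deleting a candidate who is never selected changes no choice. By (3), $\pi'/\pi$ equals one constant $c$ on both sets. If $c\le1$, then $\pi'(A')\le\pi(A')\le\pi(A)$. If $c>1$, then $\pi'(A')\le1-\pi'(P\setminus A)\le1-\pi(P\setminus A)=\pi(A)$. ■

For accuracy, the benchmark is $F=\max_{p\in P}f(\mathcal W_p)$, denoted $f(\mathcal W_{\mathrm{opt}})$ in [1].

**Theorem 4.** *For every nonnegative objective $f$, the price drawn from (3) satisfies*

$$\mathbb E[f(\mathcal W_p)]\ge F-\frac{2\Delta_f}{\epsilon}\,\ln\min\left\{|P|,\;1+\frac{\epsilon|P|F}{2\Delta_f}\right\}.\tag{5}$$

*In particular, the bound of [1, Theorem 5] holds:*

$$\mathbb E[f(\mathcal W_p)]\ge F-\frac{6\Delta_f}{\epsilon}\,\ln\left(e+\frac{\epsilon|P|F}{2\Delta_f}\right).\tag{6}$$

*Proof:* Let $x=\epsilon F/(2\Delta_f)$ be the largest score, and let $\ell(p)=x-s(p)\in[0,x]$. The largest term of (4) gives $\pi(p)e^{\ell(p)}\le1$. By Jensen's inequality,

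$$e^{\mathbb E\ell}\le\mathbb E\,e^{\ell}\le|P|.$$

Since $e^{\ell}\le1+\ell e^{\ell}\le1+xe^{\ell}$, the middle quantity is also at most $1+x|P|$. Taking logarithms and multiplying by $2\Delta_f/\epsilon$ gives (5). ■

For completeness, we prove the remaining properties, which are stated without proof in [1, Theorem 6].

**Theorem 5.** *DPS is budget feasible and individually rational. Given $\Delta_f$, it uses $O(|P|n^2)$ evaluations of $f$.*

*Proof:* At price $p$, the total payment is at most $p\lfloor B/p\rfloor\le B$, and every truthful winner has $v_i=b_i\le p$. Each of the $|P|$ greedy runs makes at most $n$ selections, each among at most $n$ candidates. ■

For the Kriging objective, one evaluation takes polynomially many arithmetic operations in the numbers of sensors, workers, and map cells.

## V. Examples and Discussion

The following observations clarify the scope of the theorems. None is used in the proofs.

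### A. The Submodularity Assumption

Variance reduction is not submodular for every covariance model [2], [3], and without that property the bound of Theorem 1 can fail.

Take the spherical covariance $C(h)=1-\frac32h+\frac12h^3$ for $h\le1$, with $C(h)=0$ beyond. Use one map cell and no dedicated sensors. Place workers 1 and 2 on a ray from the cell, at distances $0.9$ and $1$. The variance formulas of [1] give

$$f(\{1\})=C(0.9)^2=\varphi>0,\qquad f(\{2\})=0,\qquad f(\{1,2\})=\frac{\varphi}{1-C(0.1)^2}>3\varphi.$$

Let $B=2p_{\min}$ and let both workers bid $p_{\min}$. If worker 2 raises her bid, the value at $p_{\min}$ drops by more than $2\varphi$, which exceeds $(2/e+1)\varphi$.

Submodularity is therefore a real hypothesis, both here and in [1]. When it fails, Section IV still applies with any valid $\Delta_f$.

### B. The Comparison of Optimal Sets

The sensitivity proof in [1] uses the inequality $f(O)\le f(O'\cup\{j\})$, where $O$ and $O'$ are optimal sets of size $k$ with and without candidate $j$. This inequality can fail for monotone submodular $f$.

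Let workers 1, 2, 3 cover disjoint sets of sizes 3, 3, 2, let $j$ cover the first two of these sets, and let $f$ count covered elements. For $k=2$, we have $O'=\{1,2\}$ and $f(O'\cup\{j\})=6$, whereas $f(\{j,3\})=8$. The step can be repaired by deleting $j$ from $O$ instead. Our proof does not need it.

### C. The Size of the Accuracy Term

The accuracy bounds are informative only when $\epsilon F/\Delta_f$ is large enough. If $\Delta_f$ is the bound of Theorem 1, then $F\le\lfloor B/p_{\min}\rfloor\varphi<e\Delta_f$. At the default setting of [1], namely $\epsilon=0.1$ and $|P|=101$, neither (5) nor (6) then has a positive right-hand side.

## VI. Related Work

McSherry and Talwar [4] introduced the exponential mechanism and showed that differential privacy yields approximate truthfulness. Theorem 2 is their privacy theorem, with the usual separate estimates for numerator and denominator merged in (4). The displayed estimate in the proof of Theorem 3 is also their idea. Zhu *et al.* [5] and Jin *et al.* [6] developed the private single-price auctions on which DPS builds. The DPS mechanism and the guarantees reproved here are due to Hu and Zhang [1].

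The accuracy proof in [1] follows the two-threshold argument of [4]. The shortest earlier argument known to us is the entropy proof of Bassily *et al.* [7], also given by Steinke and Ullman [8, Claim 2.3] and recently by Høgsgaard *et al.* [9, Lemma 3]. It writes the expected score in terms of the log-normalizer and the entropy, and bounds each separately. The $\ln|P|$ bound in (5) is thus known. Our proof shortens that argument by applying Jensen's inequality directly to the loss, so that neither the decomposition nor the maximum-entropy bound is needed. The saving is modest relative to the entropy proof and substantial relative to [1].

The recurrence in Theorem 1 is adapted from the greedy analysis of Nemhauser, Wolsey, and Fisher [10]. The proof in [1] invokes their approximation theorem twice and then compares two optima. We run the recurrence once, with the other greedy value minus $\varphi$ as its target. The whole sensitivity proof is then about as long as the proof of the approximation theorem alone. McMeel and Yoshida [11] study a different notion of sensitivity, the change in the selected set, and show that it can be $\Omega(k)$ for the greedy algorithm.

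## VII. Conclusion

We have given a short proof of the guarantees of the DPS auction. One recurrence yields its sensitivity bound for monotone submodular objectives. With any valid sensitivity bound, one identity yields price privacy and an accuracy bound stronger than the original, and a comparison of utilities at each price yields approximate truthfulness for all costs.

## References

[1] Y. Hu and R. Zhang, "Differentially-private incentive mechanism for crowdsourced radio environment map construction," in *IEEE INFOCOM'19*, 2019.

[2] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *STOC'08*, 2008.

[3] I. Bogunovic, J. Zhao, and V. Cevher, "Robust maximization of non-submodular objectives," arXiv:1802.07073, 2018.

[4] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS'07*, 2007, pp. 94–103.

[5] R. Zhu, Z. Li, F. Wu, K. G. Shin, and G. Chen, "Differentially private spectrum auction with approximate revenue maximization," in *ACM MobiHoc'14*, 2014, pp. 185–194.

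[6] H. Jin, L. Su, B. Ding, K. Nahrstedt, and N. Borisov, "Enabling privacy-preserving incentives for mobile crowd sensing systems," in *IEEE ICDCS'16*, 2016, pp. 344–353.

[7] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *STOC'16*, 2016, pp. 1046–1059. Full version: arXiv:1511.02513.

[8] T. Steinke and J. Ullman, "Subgaussian tail bounds via stability arguments," arXiv:1701.03493, 2017.

[9] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[11] C. McMeel and Y. Yoshida, "Sensitivity analysis of submodular function maximization," arXiv:2010.04281, 2020.
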